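# The Gilmore–Gomory Bottleneck Traveling Salesman Problem on Arbitrary Networks: A Tight (2+γ)-Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A truck with room for one load must carry load $L_i$ from $\beta_i$ to $\alpha_i$, for $i=1,\dots,n$. We seek a cyclic order of the loads that minimizes the longest empty drive. Suppose that reversing a drive multiplies its duration by at most $\gamma$. Kao and Sanghi gave a $(2+\gamma)$-approximation algorithm for the case in which all locations lie on a single road, the setting of Gilmore and Gomory.

We remove the restriction to a single road. We give a deterministic $O(n^5\log n)$-time algorithm with ratio $2+\gamma$ for every distance that satisfies the triangle inequality and has asymmetry at most $\gamma$. In particular, the ratio is 3 in every metric space. In this generality the ratio is best possible for every fixed rational $\gamma\ge1$, unless P = NP. The proof replaces the geometry of the line by a connectivity property of cycle covers.

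## 1 Introduction

Let $c_{ij}$ be the cost of going from city $i$ to city $j$, for $1\le i,j\le n$ and $n\geq 2$. The bottleneck traveling salesman problem (BTSP) asks for a tour whose most expensive step is as cheap as possible. Gilmore and Gomory [5] studied instances in which city $i$ is a pair of real numbers $(\alpha_i,\beta_i)$ and $c_{ij}=d(\alpha_i,\beta_j)$, where

$$d(x,y)=\begin{cases}\int_x^y f(s)\,ds&\text{if }y\ge x,\\[2pt] \int_y^x g(s)\,ds&\text{if }y<x.\end{cases}$$

They showed how to minimize the total cost in polynomial time. Vairaktarakis [12] proved that the bottleneck version, GG-BTSP, is NP-hard. Kao and Sanghi [8] approximated it within $2+\gamma$ in $O(n\log n)$ time when $f,g\ge0$ and $1/\gamma\le f/g\le\gamma$.

Under these assumptions $d$ is nonnegative and satisfies

$$d(x,z)\le d(x,y)+d(y,z),\qquad d(y,x)\le\gamma\, d(x,y).\tag{1}$$

For $\gamma\geq1$, we call a nonnegative function $d$ on pairs of points of an arbitrary set a *$\gamma$-metric* if it satisfies (1).

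**Problem 1 (Network BTSP).**
INPUT: *The costs $c_{ij}=d(\alpha_i,\beta_j)$ for $n$ pairs $(\alpha_i,\beta_i)$ of points in a space with a $\gamma$-metric $d$.*
OUTPUT: *A cyclic permutation $\pi$ of $\{1,\dots,n\}$ that minimizes $\max_i c_{i,\pi(i)}$.*

**Results.** We show that (1) alone suffices for the guarantee of Kao and Sanghi.

1. Network BTSP has a deterministic $(2+\gamma)$-approximation algorithm running in $O(n^5\log n)$ time (Theorems 1 and 2). The algorithm need not know $\gamma$, and the guarantee holds even against the subtour relaxation.
2. For every fixed rational $\gamma\ge1$ and every $\varepsilon>0$, approximating Network BTSP within $2+\gamma-\varepsilon$ is NP-hard (Theorem 3).

The improvement over [8] lies in the class of distances. On the line our bound equals theirs and their algorithm is faster. Our hardness result makes no claim about the line.

Both the algorithm and the lower bound of [8] rest on sorting the points and uncrossing the edges of a matching. Neither operation is available in a general network, where we know of no earlier constant ratio, even for $\gamma=1$. The costs $c_{ij}$ need not be symmetric or obey the triangle inequality, even when $d$ is a metric. Thus the 2-approximation for metric BTSP [7, 11], which uses Fleischner's theorem [2], does not apply. Nor does the algorithm of An, Kleinberg and Shmoys [1] for the asymmetric BTSP. Minimizing the truck's total travel in a metric is the stacker crane problem [3].

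The closest structural result we know is due to Li [9]; see also Heuer [6]. It says that a connected bipartite graph with a perfect matching and at least four vertices becomes hamiltonian when all pairs at distance three are joined. We add the same pairs, but our cycle must also contain a prescribed perfect matching, unrelated to the graph.

We take the merging of cycles by exchanges from [5] and the threshold method from [7]. The bipartite formulation and the estimate in Lemma 1 come from [8]. Our use of tight cuts follows a standard technique for rooted connectivity, as in Lovász [10]. The main new step is the induction in Section 5.

**Paper Layout.** Section 2 describes applications. Section 3 gives the bipartite formulation and introduces exchange systems. Section 4 derives a well-connected exchange system from a lower bound on the optimum. Section 5 shows how to select exchanges in such a system. Section 6 presents the algorithm, and Section 7 proves that its ratio is optimal.

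## 2 Applications

Take any connected network of two-way roads in which the two travel times along each road differ by a factor of at most $\gamma$. Its shortest travel times form a $\gamma$-metric. This includes circular tracks, trees and street grids.

Gilmore and Gomory were motivated by a machine with one state variable, such as the temperature of a furnace. Suppose instead that the machine has any number of state variables, each with its own nonnegative pair $f,g$ satisfying $1/\gamma\le f/g\le\gamma$. The changeover time is the sum of the individual times if the variables are adjusted one after another, and their maximum if they are adjusted together. Sums and maxima preserve (1), so the longest changeover can be approximated within $2+\gamma$ in both models.

Kao and Sanghi also discuss recovering an order from noisy adjacency information, as in NMR spectroscopy. Each item reports a signature for itself and one for its neighbor. Their model has one number per signature. Our result gives ratio 3 when signatures are vectors under any norm, or strings under edit distance. Linear orders are treated at the end of Section 6.

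## 3 Preliminaries

### 3.1 Problem Definition

Let $U=\{u_1,\dots,u_n\}$, $V=\{v_1,\dots,v_n\}$ and $H=\{u_iv_i:1\le i\le n\}$. The edge $u_iv_j$ has cost $c_{ij}$. For a perfect matching $M$ between $U$ and $V$, the multigraph $G_M$ formed by $H$ and $M$ is a disjoint union of cycles. Following [8], we call $M$ a *cyclic augmentation* if there is just one cycle.

The map $\pi\mapsto\{u_iv_{\pi(i)}\}$ identifies tours with cyclic augmentations. Problem 1 therefore asks for a cyclic augmentation whose largest edge cost is minimum. We denote this minimum by $c_{\rm OPT}$.

### 3.2 Notations

Let $B_T$ be the bipartite graph of all edges of cost at most $T$. For a bipartite graph $B$ on $U\cup V$, let $B^3$ consist of the pairs $uv$ joined by a walk of three edges in $B$. Note that $B\subseteq B^3$.

In a digraph, $\delta(X)$ is the set of arcs leaving a node set $X$. An arc is *inner* to $X$ if both its ends are in $X$. An *in-tree* is a tree whose arcs all point toward one node.

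### 3.3 Concepts

**Exchange.** An *exchange* replaces two matching edges $uv,u'v'$ by $uv',u'v$.

**Exchange System.** An *exchange system* is a directed multigraph with two kinds of nodes, *blocks* and *ports*, and the following structure.

- One block is the *root* and has no outgoing arcs.
- Every other block has exactly two outgoing arcs, its *exits*, and is their *owner*. The other exit of the owner of $e$ is the *sibling* $e'$ of $e$. Each such block has a type, *plain* or *coupled*.
- Some exits are *tied*. Each tied exit $e$ has its own port $p_e$, and there are no other ports. The only arc out of $p_e$ goes to the owner of $e$, which we also call the owner of $p_e$.

An exit with head $p_e$ is a *child* of $e$.

**Plan.** A *plan* declares each exit *idle*, *single* or *double*. It also assigns to each double exit another exit as its *sponsor*, subject to three rules.

- (P1) Every sponsor is idle and sponsors only one exit.
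- (P2) If $e$ sponsors $a$, then $a$ is a child of $e$, or $a$ and $e$ are the two exits of a coupled block.
- (P3) No coupled block has two single exits.

The *graph* of a plan is undirected and has the same nodes as the system. It contains each exit that is not idle, and it contains the arc out of $p_e$ unless $e$ is single. The plan is *connected* if all blocks lie in one component of its graph.

Initially the blocks will be the cycles of $G_M$, and each exit will represent an edge of $M$. That edge can take part in exchanges at its own end in $V$ (idle), at a neighbor of its end in $U$ (single), or at both (double). The rules keep all new edges in $B^3$. Coupled blocks arise only during the induction.

**Region.** A *region* is a node set that contains a block, does not contain the root, and contains every port owned by one of its blocks. It may contain other ports too. A system is *robust* if $|\delta(X)|\ge2$ for every region $X$. A region is *tight* if $|\delta(X)|=2$.

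### 3.4 Lemmas

**Lemma 1.** *Every edge of $B_T^3$ costs at most $(2+\gamma)T$.*

*Proof.* For a walk $u_iv_ku_lv_j$ in $B_T$, (1) gives
$$c_{ij}\le d(\alpha_i,\beta_k)+d(\beta_k,\alpha_l)+d(\alpha_l,\beta_j)\le T+\gamma T+T.\qquad\square$$

**Lemma 2** ([5, 8])**.** *An exchange on edges in different cycles of $G_M$ merges these two cycles and leaves the others unchanged.*

*Proof.* Deleting the old edges leaves two paths, which the new edges join at both ends. □

**Lemma 3.** *Let $X,Y$ be node sets of a digraph with $|\delta(X)|=|\delta(Y)|=2$. If at least two arcs leave each of $X\cap Y$ and $X\cup Y$, then exactly two leave each, and no arc joins $X\setminus Y$ and $Y\setminus X$.*

*Proof.* The sum $|\delta(X)|+|\delta(Y)|$ equals $|\delta(X\cap Y)|+|\delta(X\cup Y)|$ plus the number of arcs joining the two differences. □

In a robust system, Lemma 3 applies to any two tight regions that share a block.

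**Lemma 4.** *A system is robust if and only if each non-root block has two arc-disjoint paths to the root. In a robust system:*

1. *no exit ends at its owner or at a port of its owner;*
2. *for each exit $e$, there is a tight region $X_e$ left by $e$ that contains all other tight regions left by $e$. It can be found in linear time.*

*Proof.* Adding to a node set a port owned by one of its blocks creates no new leaving arc. The first assertion therefore follows from Menger's theorem.

A non-root block together with its ports is a region that only its two exits can leave. In a robust system both must leave it. This proves Statement 1 and shows that each exit $e$ leaves some tight region. By Lemma 3, the union $X_e$ of all such regions is again one.

The set $X_e$ is the largest source side of a minimum cut separating the owner of $e$ from the head of $e$ and the root. Indeed, that side is a region, since adding a missing port would neither create a leaving arc nor, by robustness, remove one. The cut has value two, so a constant number of graph searches finds it. □

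## 4 Lower Bound on the Optimum Bottleneck Cost

A *fractional tour* in $B$ is a nonnegative weighting of the edges of $B$ with two properties. The total weight at each vertex is 1. For every nonempty proper subset $I$ of the cities, the total weight of
$$B(I)=\{u_iv_j\in B: i\in I,\ j\notin I\}$$
is at least 1. These are the constraints of the usual subtour relaxation.

Let $c_{\rm LB}$ be the least $T$ for which $B_T$ has a fractional tour. A cyclic augmentation is a fractional tour, so $c_{\rm LB}\le c_{\rm OPT}$. We will use this bound without solving a linear program.

For a perfect matching $M\subseteq B$, define a digraph $N(B,M)$. Its nodes are the vertices of $U\cup V$ and the cycles of $G_M$. It has an arc from each cycle to each of its vertices in $U$, an arc $u\to v$ for each $uv\in B$, and an arc from each vertex of $V$ to its cycle. The cycle through $u_1$ is the *root*. We call $M$ *robust in $B$* if every other cycle has two arc-disjoint paths to the root in $N(B,M)$.

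**Lemma 5.** *In $O(n^5)$ time one can either find a perfect matching that is robust in $B$, or conclude correctly that $B$ has no fractional tour.*

*Proof.* Find a perfect matching $M\subseteq B$. If there is none, Hall's theorem shows that there is no fractional tour. If $M$ is robust, return it.

Otherwise some node set $X$ of $N(B,M)$ contains a cycle, omits the root, and is left by at most one arc. Let $I$ be the set of cities on the cycles in $X$. If $B(I)$ is empty, there is no fractional tour. Suppose it is nonempty.

Each edge of $B(I)$ is the middle of a three-arc path from a cycle in $X$ to a cycle outside $X$. All these paths use the one arc leaving $X$. Hence all edges of $B(I)$ share a vertex $z$, and every fractional tour places all its weight at $z$ on $B(I)$. The edge of $M$ at $z$ is not in $B(I)$, so it has weight zero in every fractional tour. Delete it from $B$ and repeat.

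A matching that is robust in a subgraph of $B$ is robust in $B$. There are $O(n^2)$ rounds. Each needs one matching computation and $O(n)$ flow computations of value at most two, and so takes $O(n^3)$ time. □

Let $M$ be robust in $B$, and write $m(z)$ for the partner of $z$ in $M$. We *trim* $N(B,M)$ as follows. Consider in turn each arc whose tail is a cycle or a vertex of $U$. Delete it if every non-root cycle still has two arc-disjoint paths to the root without it. This takes $O(n^5)$ time.

**Lemma 6.** *After trimming, the root has no outgoing arc and every other cycle has exactly two. Each vertex of $U$ is either isolated or has exactly one incoming and one outgoing arc.*

*Proof.* In this proof, a *cut* is a node set containing a cycle but not the root. At least two arcs leave every cut. Each surviving arc considered in the trimming leaves a cut with exactly two leaving arcs. In particular, no arc out of the root survives.

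Suppose a cycle has three outgoing arcs. By Lemma 3, only two arcs leave the intersection of their three cuts. But all three leave it, a contradiction.

Suppose an arc out of $u\in U$ leaves a cut $X$ with $|\delta(X)|=2$. Then the arc into $u$ survives and has its tail in $X$, since otherwise at most one arc would leave $X\setminus\{u\}$. If $u$ had two outgoing arcs, their cuts would therefore share the cycle of $u$. By Lemma 3, these two arcs would be the only ones leaving the intersection. Removing $u$ from the intersection would give a cut left by one arc, a contradiction. Finally, if $u$ has no outgoing arc, the arc into $u$ lies on no path to the root and cannot survive. □

We now define an exchange system $\mathcal X$. Its blocks are the cycles of $G_M$, and all non-root blocks are plain. Each surviving path $C\to u\to v$ gives a tied exit of $C$ whose port is $m(u)$. We write $\tau(u)=v$. The head of this exit is $v$ if $v$ is a port, and is the cycle containing $v$ otherwise.

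Arc-disjoint paths in the trimmed digraph give arc-disjoint paths in $\mathcal X$. Thus $\mathcal X$ is robust by Lemma 4. It has $O(n)$ nodes and arcs.

## 5 Connected Plans

We prove that every robust system has a connected plan. A *reduction* of a robust system is a robust system with fewer nodes, together with a way to turn each of its connected plans into a connected plan of the original system. We use two operations, absorption and collapse.

Let $a$ be a child of $e$, and suppose that their owners $D$ and $C$ differ. To *absorb* $(a,e)$, contract $C$, $D$, $p_e$ and $p_a$ (if it exists) into one plain block. Delete $a$, $e$ and the arcs out of the contracted ports. The new block has exits $a'$ and $e'$, which keep any ports they had.

**Lemma 7.** *A connected plan of the system after an absorption gives a connected plan of the system before it. Neither system needs to be robust.*

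*Proof.* Make $e$ idle and make $a$ double with sponsor $e$. Keep all other states and sponsors. Rules (P1)–(P3) hold, and the contracted nodes are connected to one another. □

**Lemma 8 (Collapse).** *Let $S$ be a tight region of a robust system. Suppose that $S$ has at least two blocks, is left by a tied exit $e$, and has no inner tied exit. Then the system has a reduction.*

*Proof.* Write $\delta(S)=\{e,w\}$. Let $C$ be the owner of $e$ and let $t$ be the tail of $w$, which may be a block or a port. The only ports in $S$ are $p_e$, the port $p_w$ if $w$ is a tied exit, and $t$ if it is a port. Below, "inner" means inner to $S$.

*Two trees.* By Lemma 4, each block of $S$ has two arc-disjoint simple paths inside $S$, one to $C$ and one to $t$. If the path to $t$ visits $p_e$, its next node is $C$, and the other path avoids $p_e$. We can then follow the other path to $C$ and continue along the first path to $t$. Hence there is an in-tree $F_t$ in $S$, directed to $t$, that contains all blocks of $S$ and avoids $p_e$.

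Likewise there is an in-tree $F_C$ in $S$, directed to $C$, that contains all blocks of $S$ and no port except possibly $p_e$. Here $p_w$ is avoided by the same argument, and a port $t$ is avoided because its only arc leaves $S$.

To *use* a tree means to make its exits single and all other inner exits idle. All arcs of $F_C$ are then in the graph of the plan unless $e$ is single. All arcs of $F_t$ are in it unless $w$ is a single tied exit.

*The smaller system.* Contract the blocks of $S$ into one block $Z$ and delete the inner exits. If $t$ is a block, the exits of $Z$ are $e$ and $w$. If $t$ is a port, they are $e$ and a new untied exit $\bar w$ with head $t$. All ports remain. The type of $Z$ is chosen below.

A new region that omits $Z$ is an old region with the same leaving arcs. If a new region $X'$ contains $Z$, consider the old region $X=(X'\setminus\{Z\})\cup S$. Each arc leaving $X$ also leaves $X'$, except possibly $w$ when $t$ is a port outside $X'$. In that case $\bar w$ leaves $X'$ instead. So the new system is robust.

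*Lifting a plan.* Take a connected plan of the new system. Keep the states and sponsors of all exits owned outside $S$. It suffices to complete them to a valid plan in which:

- all blocks of $S$ lie in one component;
- this component contains each port of $S$ that was adjacent to $Z$ in the graph of the given plan;
- each of $e$ and $w$ that is an exit is idle exactly when it was idle before.

Call an exit of $Z$ *needy* if it is single or is sponsored by its sibling. An exit of $Z$ that is not needy is idle or has a sponsor owned outside $S$. If $Z$ is coupled, at most one of its exits is needy.

*Case 1: $t$ is a port.* Give $Z$ the type of $C$. The original sibling $e'$ of $e$ is inner. If $C$ is plain or $e$ is not needy, keep the state and sponsor of $e$ and use $F_t$.

Otherwise $C$ is coupled, $e$ is needy, and $\bar w$ is not needy. There are three possibilities.

- The exit $\bar w$ is idle. Use $F_C$ and make $e$ double with sponsor $e'$.
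- The exit $\bar w$ has an outside sponsor $s$, and the head of $e'$ is not $t$. Do the same, and also make some inner exit with head $t$ double with sponsor $s$. Such an exit occurs in $F_t$. It is not $e'$ and does not belong to $F_C$.
- The exit $\bar w$ has an outside sponsor $s$, and the head of $e'$ is $t$. Then $e$ is single, because $\bar w$ is not idle. Keep $e$ single and use $F_t$, which contains $e'$, but make $e'$ double with sponsor $s$.

*Case 2: $t$ is a block, and at least one of $C,t$ is coupled.* Make $Z$ coupled if both are coupled, and plain otherwise. The argument in this case is symmetric in $(e,C,F_C)$ and $(w,t,F_t)$.

If $C=t$, keep the states and sponsors of $e$ and $w$. They are not both single. Use $F_C$ if $e$ is not single, and $F_t$ otherwise.

Now let $C\ne t$. Suppose that a needy exit has a coupled owner in the original system, say $e$. Use $F_C$, make $e$ double with its original sibling $e'$ as sponsor, and leave $w$ unchanged. The exit $w$ was not sponsored by $e$, since $e$ was not idle. If $t$ is coupled, then so is $Z$, and $w$ is not single. Thus (P3) holds at $t$.

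In the remaining situation every needy exit has a plain owner. If there is a needy exit, then $Z$ is plain, so neither exit of $Z$ is sponsored by the other. Leave both unchanged. By symmetry assume that $t$ is coupled. Then $w$ is not single, and we use $F_t$. Rule (P3) holds at $C$, because $e$ can be single only if $C$ is plain.

*Case 3: $t$ is a block, and both $C$ and $t$ are plain.* Let $J$ be the digraph on the blocks of $S$ formed by the inner exits whose heads are blocks. If $J$ has a spanning in-tree, make $Z$ plain. To lift a plan, use this tree and leave $e$ and $w$ unchanged.

Otherwise make $Z$ coupled. Since $F_t$ is not contained in $J$, the port $p_w$ exists, and $e$ and $w$ play symmetric roles. If neither sponsors the other, leave them unchanged. Use $F_C$ if $e$ is not single, and $F_t$ otherwise.

Finally suppose, by symmetry, that $w$ sponsors $e$. Since $J$ has no spanning in-tree, it has at least two sink strong components. Choose one, $K$, that omits $C$. The tree $F_C$ leaves $K$ by an exit $x$, whose head must be $p_e$. Keep $w$ idle and make the following exits single:

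- $e$ and $x$;
- the exits of a spanning in-tree of $K$ directed to the owner of $x$;
- the exits of $F_t$ whose owners lie outside $K$.

If $t\notin K$, then $F_t$ leaves $K$ by an exit $y$, whose head must be $p_w$. In that event make $y$ double with sponsor $w$, which no longer sponsors $e$. All other inner exits are idle.

Now $K$, $p_e$, $p_w$ and $t$ lie in one component, and every other block of $S$ reaches it along $F_t$. The only block of $S$ that can have two single exits is the plain block $C$. So the plan is valid and meets the three requirements. □

**Lemma 9.** *Every robust system with a port has a reduction.*

*Proof.* If a tied exit has no child, delete its port and declare the exit untied. This is a reduction. Assume from now on that every tied exit has a child.

Suppose that a tied exit $e$ has a child $a$ whose owner lies outside $X_e$. Absorb $(a,e)$. Regions that omit the new block keep their leaving arcs. The other regions correspond to old regions containing both owners, and can lose only the leaving arc $e$. If $e$ leaves such a region, the region is not tight, by the definition of $X_e$. The new system is therefore robust, and Lemma 7 gives a reduction. Hence we may also assume:

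$$\text{for every tied exit }e,\text{ the owners of all children of }e\text{ lie in }X_e.\tag{2}$$

By Lemma 4(1), each of these regions $X_e$ has at least two blocks.

Choose a tied exit $e$ with $|X_e|$ minimum, and let $C$ be its owner. If $X_e$ has no inner tied exit, apply Lemma 8. Otherwise let $h$ be any tied exit inner to $X_e$. We have $X_h\ne X_e$, so minimality gives $X_h\not\subseteq X_e$. The two regions share the owner of $h$. Their union is thus a tight region larger than $X_e$, and $e$ cannot leave it. So the head of $e$ lies in $X_h\setminus X_e$, and Lemma 3 forces $C\in X_h$. Consequently

$$Q_h=X_e\cap X_h\ \text{ is tight, and }\ \delta(Q_h)=\{e,h\}.$$

Choose $h$ with $|Q_h|$ minimum, and put $Q=Q_h$. We claim that $Q$ has no inner tied exit. Suppose that $\ell$ is one. The regions $Q$ and $Q_\ell$ share $C$, so their union is tight. Its leaving arcs belong to $\{e,h,\ell\}$, and $\ell$ is not one of them. Thus both $e$ and $h$ leave it, and it is contained in $X_e\cap X_h=Q$. This gives $Q_\ell\subseteq Q$. The inclusion is strict because $\ell$ leaves $Q_\ell$, contrary to the choice of $h$.

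If $Q$ has at least two blocks, apply Lemma 8. Otherwise $C$ is its only block, and $h=e'$. Put
$$P_e=X_e\setminus X_h,\qquad P_h=X_h\setminus X_e.$$
Choose a child $a$ of $e$ and a child $b$ of $h$, with owners $D$ and $E$. By (2) and Lemma 4(1), $D\in P_e$ and $E\in P_h$. Absorb $(a,e)$ and then $(b,h)$. By Lemma 7, it remains only to show that the final system is robust.

Write $\delta(X_e)=\{e,w\}$ and $\delta(X_h)=\{h,x\}$. We first show that there is a path inside $P_e$ from $D$ to the tail of $w$. Suppose not, and let $A$ be the set of nodes reachable from $D$ inside $P_e$. No arc from $A$ leaves $X_e$, so every arc leaving $A$ ends in $Q$. Add to $A\cup Q$ any missing ports owned by its blocks. Only $e$ and $h$ can leave the resulting region, so both do. That region is then contained in $Q$, although it contains $D$, a contradiction. Symmetrically, there is a path inside $P_h$ from $E$ to the tail of $x$.

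Regions that omit the final merged block keep their leaving arcs. Each other region corresponds to an old region $W$ containing $C$, $D$ and $E$. The only deleted arcs that can leave $W$ are $e$ and $h$, so we must find two other leaving arcs.

Take two arcs leaving the region $W\cup X_e\cup X_h$. Neither is $e$ or $h$, as both of these are inner to $X_e\cup X_h$. If one of the two has its tail in $W$, it leaves $W$. Otherwise it is $w$ or $x$, and we replace it by an arc leaving $W$ on the corresponding path just found. A replacement is inner to $P_e$ or $P_h$, respectively. The two resulting arcs are therefore distinct, and neither is $e$ or $h$. □

**Lemma 10.** *Every robust system has a connected plan. If the system has $O(n)$ nodes, one can be found in $O(n^3)$ time.*

*Proof.* Apply Lemma 9 until no port remains. Take a spanning in-tree directed to the root, make its exits single, and make all other exits idle. This is a connected plan. Lift it through the reductions in reverse order.

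There are $O(n)$ reductions. For each, the regions $X_e$ and the intersections used in Lemma 9 can be computed in $O(n^2)$ time. The remaining work consists of a constant number of graph searches and contractions. □

## 6 Approximation Algorithm for Network BTSP

Let $M$ be robust in $B$, and fix a connected plan of the system $\mathcal X$ from Section 4. Give each $u\in U$ the state of its exit, and call $u$ idle if it has no exit. For $v\in V$, let $A_v$ consist of all non-idle $u$ with $\tau(u)=v$, together with $m(v)$ if $m(v)$ is not single. Every member of $A_v$ is adjacent to $v$ in $B$. The notation $m(\cdot)$ always refers to the matching before any exchange.

---

**Algorithm 1** Network-BTSP

1. Perform a binary search over the distinct costs, applying Lemma 5 to $B_T$. Find a value $T$ at which a robust matching $M$ is returned, such that $T$ is the smallest cost or the procedure fails at the preceding cost. Put $B=B_T$.
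2. Trim $N(B,M)$ and construct $\mathcal X$.
3. Find a connected plan by Lemma 10, and form the sets $A_v$.
4. For each $v$ with $m(v)$ idle:
   - (a) List $A_v\setminus\{m(v)\}$, with its double member, if any, last.
   - (b) For each $u$ in this order, if $u$ and $v$ lie in different cycles, exchange their current matching edges.
5. For each $v$ with $m(v)$ not idle: while two members of $A_v$ lie in different cycles, exchange their current matching edges.
6. Output the resulting matching $M_{\rm OUT}$.

---

**Lemma 11.** *For any bipartite graph $B$ on $U\cup V$ and any perfect matching $M$ robust in $B$, Steps 2–6 produce a cyclic augmentation contained in $B^3$.*

*Proof.* The system $\mathcal X$ has no coupled block. By (P1) and (P2), at most one double vertex $u$ has $\tau(u)=v$, and there is none unless $m(v)$ is idle. In particular, Step 4(a) is well defined.

An idle vertex $u$ belongs only to $A_{m(u)}$, and a single vertex only to $A_{\tau(u)}$. A double vertex belongs to $A_{\tau(u)}$, which is treated in Step 4, and to $A_{m(u)}$, which is treated in Step 5. Thus the sets treated within either step are pairwise disjoint.

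Consider Step 4 for a vertex $v$. Its current partner $\tilde u$ always belongs to $A_v$. When $u$ is processed, it is still matched to $m(u)$. An exchange creates the edges $uv$ and $\tilde u\,m(u)$. The first is in $B$. The second is in $B^3$, by the walk $\tilde u,v,u,m(u)$. A double vertex is processed last, so its matching edge is still in $B$ at the end of Step 4.

Now consider a set $A_v$ treated in Step 5. Its single members were untouched by Step 4. Hence every $u\in A_v$ starts this step with a partner $y_u$ such that $uy_u\in B$. The step only permutes these partners within $A_v$. Any resulting edge $\tilde u\,y_u$ is in $B^3$, by the walk $\tilde u,v,u,y_u$. This proves $M_{\rm OUT}\subseteq B^3$.

By Lemma 2, cycles only merge. At the end, each $A_v$ therefore lies in one cycle. If two blocks are adjacent in the graph of the plan, or are adjacent to a common port, their original cycles meet a common set $A_v$. The plan is connected and no two ports are adjacent, so all cycles have merged. □

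**Theorem 1.** *Algorithm Network-BTSP runs in $O(n^5\log n)$ time.*

*Proof.* Step 1 makes $O(\log n)$ calls to the procedure of Lemma 5. Step 2 takes $O(n^5)$ time and Step 3 takes $O(n^3)$ time. Steps 4 and 5 make fewer than $n$ exchanges and can be carried out in $O(n^2)$ time. □

**Theorem 2.** *For every instance of Network BTSP over a $\gamma$-metric, $M_{\rm OUT}$ is a cyclic augmentation whose largest edge cost is at most*
$$(2+\gamma)\,c_{\rm LB}\le(2+\gamma)\,c_{\rm OPT}.$$

*Proof.* The procedure of Lemma 5 succeeds at every cost that is at least $c_{\rm LB}$, including the largest cost. Step 1 thus finds a value $T\le c_{\rm LB}$. By Lemma 11, $M_{\rm OUT}$ is a cyclic augmentation in $B_T^3$. Lemma 1 bounds its edge costs. □

The same ratio holds for linear orders. To prescribe distinct first and last cities $i$ and $j$, delete all edges at $v_i$ and $u_j$ from each threshold graph, and insert the edge $u_jv_i$. This edge is then a component of both $B$ and $B^3$, so the output contains it. Removing it gives the required order. If the ends are not prescribed, try all pairs.

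## 7 Optimality of the Ratio

**Theorem 3.** *For every fixed rational $\gamma\ge1$ and every $\varepsilon>0$, it is NP-hard to approximate Network BTSP over $\gamma$-metrics within $2+\gamma-\varepsilon$.*

*Proof.* We reduce from the directed hamiltonian cycle problem, which is NP-complete [4]. Given a digraph on $\{1,\dots,n\}$, create $2n$ distinct locations $\alpha_i,\beta_i$ and a road between each $\alpha_i$ and each $\beta_j$. If $(i,j)$ is an arc, this road takes time 1 from $\alpha_i$ to $\beta_j$ and time $\gamma$ in reverse. Otherwise it takes time $2+\gamma$ in both directions.

Let $d$ be the shortest travel time. Reversing a route multiplies its duration by at most $\gamma$, so $d$ is a $\gamma$-metric.

A route from $\alpha_i$ to $\beta_j$ other than the direct road has at least two steps from the $\alpha$-side to the $\beta$-side and one step back. It therefore takes time at least $2+\gamma$. Thus $c_{ij}=1$ if $(i,j)$ is an arc, and $c_{ij}=2+\gamma$ otherwise. The optimum is 1 if the digraph is hamiltonian and $2+\gamma$ if it is not. An algorithm with ratio below $2+\gamma$ would distinguish these cases. □
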